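\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\def\Vor{\mathrm{Vor}}
\def\KL{\mathrm{KL}}
\def\calC{\mathcal{C}}
\def\calX{\mathcal{X}}
\def\calG{\mathcal{G}}
\def\bbR{\mathbb{R}}
\def\dd{\mathrm{d}}
\def\vol{\mathrm{vol}}

\begin{document}

\title{On the statistical models whose Voronoi diagrams all coincide:\\ Cauchy families and harmonic manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the Cauchy family, the Fisher-Rao distance and the $f$-divergences induce the same Voronoi diagram.
We characterize this property among the regular models that can concentrate at any sample point, with no assumption on the sample space and no group invariance.
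It holds if and only if the Fisher-Rao manifold is a simply connected, noncompact, nonflat harmonic manifold and the model is, up to a sufficient statistic, the family of its Poisson kernels.
Every such manifold occurs, up to scale.
The models obtained include the real, complex, quaternionic and octonionic Cauchy families, and families on Heisenberg-type groups whose Fisher-Rao manifolds are not symmetric.
For two parameters, agreement of the Fisher-Rao, Kullback-Leibler and chi square diagrams already singles out the Cauchy family.
We also show that the square root of the Kullback-Leibler divergence is a metric on all these models.
\end{abstract}

\section{Introduction}

Consider finitely many sites $\lambda_1,\ldots,\lambda_N$ in the parameter space $M$ of a statistical model $\{p_\lambda\}$, and a dissimilarity $D(\lambda:\nu)=D[p_\lambda:p_\nu]$.
The {\em forward} and {\em reverse Voronoi cells} of $\lambda_i$ are
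\begin{align*}
\Vor_D(\lambda_i)&:=\{\lambda\in M\ :\ D(\lambda_i:\lambda)\leq D(\lambda_j:\lambda)\ \text{for all } j\},\\
\Vor_D^*(\lambda_i)&:=\{\lambda\in M\ :\ D(\lambda:\lambda_i)\leq D(\lambda:\lambda_j)\ \text{for all } j\}.
\end{align*}
The standard dissimilarities that are invariant under sufficient statistics are the Fisher-Rao distance $\rho$ and the $f$-divergences.
They usually disagree about which site is nearest.
Let us call $D$ {\em compatible} if its forward and reverse cells both equal the cells of $\rho$, for every finite set of sites.

Nielsen~\cite[Theorem 5]{Nielsen} found that the Kullback-Leibler (KL) and chi square divergences are compatible on the Cauchy family.
Nielsen and Okamura~\cite{NO} then used M\"obius invariance to express every $f$-divergence between Cauchy densities as a function of the chi square divergence.
They later extended the invariance argument to general transformation models~\cite{NO2}.
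We address the converse question: {\em which models have this property?}

We answer it for {\em localizable} models, that is, models whose members can concentrate at any sample point (Definition~\ref{def:loc}).
They include the usual location-scale families, and all models with bounded continuous scores whose mixtures approximate every distribution.
The answer comes from Riemannian geometry.
A manifold is {\em harmonic} if the mean curvature of its geodesic spheres depends only on their radius.
We prove that the localizable regular models on which all $f$-divergences are compatible are exactly the families of Poisson kernels of the simply connected, noncompact, nonflat harmonic manifolds.
The Cauchy family is the case of the hyperbolic plane.
Since the Damek-Ricci spaces~\cite{DR} are harmonic but in general not two-point homogeneous, the coincidence of the diagrams need not come from a symmetry.

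Earlier characterizations of Cauchy families assume invariance under a group~\cite{Knight,DS}.
The closest geometric results start from a nonpositively curved manifold and study the map sending a point to its Poisson kernel, in the spirit of Besson, Courtois and Gallot~\cite{BCG}.
Itoh, Shishido and Satoh~\cite{IShi,ISa1} proved that this map is a minimal homothety for the Fisher metric on rank one symmetric spaces and Damek-Ricci spaces.
Conversely, if it is a minimal homothety, then the horospheres have constant mean curvature~\cite{ISa2}.
Fox~\cite{Fox} recently obtained rigidity theorems with the Hilbert projective metric in place of the Fisher metric.
In those works the densities are Poisson kernels from the outset.
Here we assume nothing on the curvature, and the fact that the densities are Poisson kernels is part of the conclusion.

The contents and contributions are as follows.
Section~\ref{sec:IG} defines the models and recalls how a harmonic manifold produces one.
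Section~\ref{sec:div} deduces from known facts on harmonic manifolds that all $f$-divergences are compatible on these models (Theorem~\ref{thm:direct}), and extends to them the metrization theorem of~\cite{Nielsen} (Theorem~\ref{thm:metric}).
Section~\ref{sec:Vor} proves the main result, that there is no other localizable model (Theorem~\ref{thm:main}).
It also gives the converse of Nielsen's theorem for two parameters (Theorem~\ref{thm:two}), and a rigidity theorem in which a count of parameters replaces localizability (Theorem~\ref{thm:count}).
Section~\ref{sec:concl} concludes.

\section{Information geometry of localizable models}\label{sec:IG}

\subsection{Regular models and invariant divergences}

Let $(\calX,\mu)$ be a $\sigma$-finite measure space and $M$ a connected manifold of dimension $n\geq 2$.
A {\em model} is a family of positive probability densities $p_\lambda(x)$ on $\calX$, smooth in $\lambda\in M$.
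We regard the log-likelihood $\ell_x(\lambda):=\log p_\lambda(x)$ as a function on $M$, and write $E_\lambda$ for the expectation over $X\sim p_\lambda$.

\begin{Definition}
A model is {\em regular} if the following two conditions hold.
\begin{enumerate}
\item For each $\lambda$ and each compact subset of a chart, the supremum over that subset of the absolute value of any partial derivative of $\ell_X$ of order at least one has a finite exponential moment of some positive order under $p_\lambda$.
\item The Fisher metric $g_\lambda:=E_\lambda[\dd\ell_X\otimes\dd\ell_X]$ is a smooth and complete Riemannian metric.
\end{enumerate}
\end{Definition}

The Cauchy, Student and normal families are regular.
The distance $\rho$, the gradient $\nabla$ and the Laplacian $\Delta=\mathrm{div}\,\nabla$ refer to $g$.
We put $\rho_\lambda:=\rho(\lambda,\cdot)$ and fix a base point $o\in M$.
The unit sphere of $T_\lambda M$ is $S_\lambda M$, and the unit tangent bundle is $SM$.
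The vector field $\nabla\ell_x$ is the {\em score} of $x$.

For $f$ convex on $(0,\infty)$ and strictly convex at $1$, with $f(1)=0$, the $f$-divergence is
$I_f(\lambda:\nu):=E_\lambda[f(p_\nu/p_\lambda)]$.
The KL divergence $D_\KL$ corresponds to $f=-\log$.
For $\alpha\notin\{0,1\}$, the $\alpha$-divergence is the $f$-divergence
\[
I_\alpha:=\frac{1-C_\alpha}{\alpha(1-\alpha)},\qquad C_\alpha(\lambda:\nu):=\int p_\lambda^\alpha\, p_\nu^{1-\alpha}\,\dd\mu ,
\]
and the chi square divergence is $D_{\chi^2}:=C_2-1$.

In a regular model, dominated convergence shows that $D_\KL(\lambda:\nu)$ is finite and can be differentiated in $\nu$ to all orders under the integral sign.
The same holds for $C_\alpha(\nu:\lambda)$, for any real $\alpha$, when $\nu$ is close enough to $\lambda$.
The case $\alpha=1$ and the definition of $g$ give
\begin{equation}\label{eq:bartlett}
E_\lambda[\nabla\ell_X(\lambda)]=0,\qquad -E_\lambda[\Delta\ell_X(\lambda)]=E_\lambda|\nabla\ell_X(\lambda)|^2=n.
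\end{equation}
Throughout the paper, we set $h:=\sqrt n$.

\subsection{Localizable models}

\begin{Definition}\label{def:loc}
A regular model is {\em localizable} if, for almost every $x\in\calX$, there is a sequence $(\lambda_j)$ in $M$ such that
\begin{equation}\label{eq:loc}
E_{\lambda_j}|\nabla\ell_X(\nu)-\nabla\ell_x(\nu)|^2\longrightarrow 0\qquad\text{for every }\nu\in M.
\end{equation}
\end{Definition}

Thus $p_{\lambda_j}$ tends to the point mass at $x$, as seen by the scores.

\begin{Proposition}
A regular model is localizable in each of the following cases.
\begin{enumerate}
\item $\calX$ is a separable metric space, each map $x\mapsto\nabla\ell_x(\nu)$ is bounded and continuous, and the finite mixtures of the model are weakly dense in the probability measures on $\calX$.
\item $\calX=\bbR^d$, each map $x\mapsto\nabla\ell_x(\nu)$ is continuous and $O(1+|x|^k)$, and the model contains all translates and dilates of a density with a finite moment of order $2k$.
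\end{enumerate}
\end{Proposition}

\begin{proof}
In the first case, some mixture gives mass at least $1-1/j$ to the ball of radius $1/j$ about $x$.
So does one of its components, which we take as $p_{\lambda_j}$.
In the second case, take location $x$ and scale $1/j$, and use dominated convergence.
\end{proof}

\subsection{The Cauchy family of a harmonic manifold}

Let $M$ be a complete, simply connected, noncompact harmonic manifold.
We use four known facts; see also the survey~\cite{KP}.

\begin{itemize}
\item[(H1)] $M$ has no cut points. The volume density $\theta(r)$ in polar coordinates depends neither on the center nor on the direction.
The mean curvature $\Delta\rho_\lambda=\theta'/\theta$ of the spheres decreases to a limit $h_M\geq 0$, and $h_M=0$ if and only if $M$ is flat~\cite{RS1,Nik}.

\item[(H2)] Let $\partial M$ be the set of smooth functions $b$ on $M$ with
\[
b(o)=0,\qquad |\nabla b|=1,\qquad \Delta b=h_M,
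\]
with the local $C^2$ topology.
For each $\lambda$, the map $b\mapsto\nabla b(\lambda)$ is a homeomorphism from $\partial M$ onto $S_\lambda M$.
Each $b\in\partial M$ is a Busemann function: it is the local $C^2$ limit, as $r\to\infty$, of $\rho(\exp_\lambda(-r\nabla b(\lambda)),\cdot)-r+b(\lambda)$.
See~\cite{RS2,Zimmer}, or the proof of~\cite[Lemma 3.1]{Wan}.

\item[(H3)] Let $\omega_\lambda$ be the probability measure on $\partial M$ under which $\nabla b(\lambda)$ is uniform on $S_\lambda M$.
Then $\frac{\dd\omega_\lambda}{\dd\omega_o}(b)=e^{-h_M b(\lambda)}$~\cite{Zimmer,KP}.

\item[(H4)] For continuous compactly supported $\varphi$ and $\psi$, the integral $\int_M\varphi(\rho_\lambda)\,\psi(\rho_\nu)\,\dd\vol$ depends only on $\rho(\lambda,\nu)$~\cite{Szabo}.
\end{itemize}

We say that $M$ is {\em of noncompact type} if $h_M>0$.
We then call the family of Poisson kernels $\calC(M):=\{\omega_\lambda\}_{\lambda\in M}$ the {\em Cauchy family of $M$}.
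Its Fisher metric is $h_M^2\int\dd b\otimes\dd b\,\dd\omega_\lambda$, which is $h_M^2/n$ times the metric of $M$.
Rescaling $M$ does not change the family, so we normalize by $h_M=h$.
Then $M$ is the Fisher-Rao manifold of $\calC(M)$, and the densities $p_\lambda(b)=e^{-hb(\lambda)}$ satisfy
\begin{equation}\label{eq:eigen}
\Delta\log p=-n,\qquad \Delta p^\alpha=n\alpha(\alpha-1)\,p^\alpha
\end{equation}
as functions of $\lambda$.
In particular, they are harmonic.
Interior elliptic estimates bound the derivatives of $b\in\partial M$ on compact sets, uniformly in $b$, so $\calC(M)$ is regular.

For the hyperbolic plane, $\calC(M)$ consists of the Poisson kernels of the upper half-plane, which are the Cauchy densities.
The real hyperbolic spaces give the conformal Cauchy families of~\cite{DS}, and the Damek-Ricci spaces give the kernels of~\cite{Damek}.
Table~\ref{tb:families} lists the densities.

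\section{Invariant divergences on the Cauchy families}\label{sec:div}

In this section, $M$ is a harmonic manifold of noncompact type with $h_M=h$.

\subsection{$f$-Divergences and $\alpha$-divergences}

\begin{Theorem}\label{thm:direct}
The family $\calC(M)$ is localizable, and every $f$-divergence on it is a strictly increasing function of the Fisher-Rao distance.
\end{Theorem}

\begin{proof}
In (H4), let $\varphi$ concentrate at a radius $R$.
It follows that, for $\tau$ uniform on the sphere of center $\lambda$ and radius $R$, the law of $\rho(\tau,\nu)-R$ depends only on $R$ and $\rho(\lambda,\nu)$.
Let $R\to\infty$.
By (H2), the law of $b(\nu)-b(\lambda)$ under $\omega_\lambda$ depends only on $\rho(\lambda,\nu)$.
Hence $I_f=k_f(\rho)$ for some function $k_f$.

Write $D_\KL=K(\rho)$.
By Eq.~\ref{eq:eigen}, $\Delta D_\KL(\lambda:\cdot)=n$, that is, $(\theta K')'=n\theta$.
Therefore
\begin{equation}\label{eq:K}
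K'(r)=\frac{n}{\theta(r)}\int_0^r\theta(t)\,\dd t>0,\qquad \lim_{r\to\infty}K'(r)=\frac nh=h.
\end{equation}
Distinct parameters thus give distinct distributions, and $k_f(r)>0$ for $r>0$.

A convex function of a harmonic function is subharmonic, so the continuous function $I_f(\lambda:\cdot)$ is subharmonic.
Suppose that $k_f(r_1)\geq k_f(r_2)$ with $r_1<r_2$.
Then the maximum of $I_f(\lambda:\cdot)$ on the closed ball of center $\lambda$ and radius $r_2$ is attained in the interior.
By the maximum principle, $k_f$ is constant on $[0,r_2]$, which contradicts $k_f(0)=0<k_f(r_2)$.
So $k_f$ is strictly increasing.

Finally, fix $b\in\partial M$, put $\lambda_j:=\exp_o(-j\nabla b(o))$, and let $B\sim\omega_{\lambda_j}$.
Differentiating $D_\KL(\lambda_j:\cdot)$ and using Eq.~\ref{eq:K} and (H2), we get
\[
E_{\lambda_j}[\nabla B(\nu)]=\frac1h K'(\rho(\lambda_j,\nu))\,\nabla\rho_{\lambda_j}(\nu)\longrightarrow\nabla b(\nu).
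\]
Since $\nabla B(\nu)$ and $\nabla b(\nu)$ are unit vectors, $E_{\lambda_j}|\nabla B(\nu)-\nabla b(\nu)|^2\to0$.
\end{proof}

All these divergences are therefore symmetric.
By Eq.~\ref{eq:eigen}, $C_\alpha(\lambda:\cdot)$ is the radial eigenfunction of $\Delta$ with eigenvalue $n\alpha(\alpha-1)$ and value $1$ at $\lambda$.
For the families of Table~\ref{tb:families}, $\theta(r)$ is proportional to $\sinh^{n-1}(cr)\cosh^m(cr)$, where $q:=n-1+m$ and $c:=h/q$.
The radial equation is then hypergeometric, and
\begin{equation}\label{eq:hyper}
C_\alpha={}_2F_1\left(\frac{q\alpha}{2},\frac{q(1-\alpha)}{2};\frac n2;-\sinh^2(c\rho)\right).
\end{equation}
For $n=2$, $m=0$ and $\alpha=2$, this is the relation $1+D_{\chi^2}=\cosh(\sqrt2\rho)$ of~\cite{Nielsen}.

\subsection{Metrization of the Kullback-Leibler divergence}

The next theorem extends~\cite[Theorem 3]{Nielsen}.
The second half of its proof follows the group privacy argument of Bun and Steinke~\cite{BS}.

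\begin{Theorem}\label{thm:metric}
On $\calC(M)$, the square root of the KL divergence is a metric.
\end{Theorem}

\begin{proof}
Only the triangle inequality remains to be checked.
The function
\[
w:=\log C_\alpha(\lambda:\cdot)-\alpha(\alpha-1)D_\KL(\lambda:\cdot)
\]
is smooth and radial, and vanishes at $\lambda$.
By Eq.~\ref{eq:eigen}, $\Delta w=-|\nabla\log C_\alpha(\lambda:\cdot)|^2\leq0$.
Thus $(\theta w')'\leq0$, and so $w\leq 0$.

Take three distinct parameters, with densities $p_i$, and put $K_{ij}:=D_\KL(\lambda_i:\lambda_j)$.
For $t>0$, Jensen's inequality gives
\[
t(K_{13}-K_{12})-K_{12}=E_{\lambda_1}\left[\log\frac{p_2^{1+t}}{p_1\,p_3^{t}}\right]\leq\log C_{1+t}(\lambda_2:\lambda_3)\leq t(1+t)K_{23}.
\]
Hence $K_{13}\leq(1+1/t)K_{12}+(1+t)K_{23}$.
For $t=\sqrt{K_{12}/K_{23}}$, the right-hand side is $(\sqrt{K_{12}}+\sqrt{K_{23}})^2$.
\end{proof}

\section{The models whose Voronoi diagrams coincide}\label{sec:Vor}

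We say that a model parameterized by a harmonic manifold $M$ of noncompact type is {\em equivalent} to $\calC(M)$ if it has a sufficient statistic $T:\calX\to\partial M$ whose law under $p_\lambda$ is $\omega_\lambda$ for every $\lambda$.

\begin{Theorem}\label{thm:main}
For a localizable regular model, the following are equivalent.
\begin{enumerate}
\item[(a)] Every $f$-divergence is compatible.
\item[(b)] The KL divergence, the chi square divergence, and $I_\alpha$ for infinitely many values of $\alpha$ are compatible.
\item[(c)] The Fisher-Rao manifold $M$ is a harmonic manifold of noncompact type, and the model is equivalent to $\calC(M)$.
\end{enumerate}
Up to scale, every harmonic manifold of noncompact type occurs.
\end{Theorem}

Clearly (a) implies (b).
Since sufficient statistics preserve $f$-divergences, Theorem~\ref{thm:direct} shows that (c) implies (a), and it also gives the last assertion.
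We prove that (b) implies (c) in \S\ref{sec:radial}--\S\ref{sec:flow}.
The plan is to show that the normalized negative log-likelihoods are limits of distance functions, and then that every distance function has Laplacian at least $h$.
By Eq.~\ref{eq:bartlett}, the limits have Laplacian $h$ on average, and this forces equality.
All models below are regular.

\subsection{From Voronoi diagrams to radial divergences}\label{sec:radial}

Taking two sites shows that, for a compatible divergence $D$ and a fixed $\lambda$,
\begin{equation}\label{eq:two}
D(\lambda:\nu)=k_\lambda(\rho(\lambda,\nu)),\qquad D(\nu:\lambda)=k^\lambda(\rho(\lambda,\nu)),
\end{equation}
where $k_\lambda$ and $k^\lambda$ are strictly increasing.
The cut point argument below is similar to one used for helical embeddings~\cite{Sakamoto}.

\begin{Lemma}\label{lem:radial}
Suppose that $M$ is noncompact and $D_\KL$ is compatible.
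Then $M$ has no cut points, so it is simply connected and $\rho$ is smooth off the diagonal.
Every compatible divergence is a finite, strictly increasing function of $\rho$.
In particular $D_\KL=K(\rho)$, where $K$ is smooth, and
\begin{equation}\label{eq:meanscore}
-E_\lambda[\nabla\ell_X(\nu)]=K'(\rho(\lambda,\nu))\,\nabla\rho_\lambda(\nu),\qquad \nu\neq\lambda.
\end{equation}
\end{Lemma}

\begin{proof}
Since $M$ is complete and noncompact, a minimizing ray starts at each $\lambda$.
The functions in Eq.~\ref{eq:two} are thus defined on all of $[0,\infty)$.
Being strictly increasing, they are finite.

Take first $D=D_\KL$.
Restriction to the ray shows that $k_\lambda$ is smooth, so $k_\lambda'(r)>0$ for a dense set of radii $r>0$.
Let $r$ be such a radius, and let $\gamma$ be a unit speed geodesic from $\lambda$ that is minimizing on $[0,r]$.
Then $\rho_\lambda=k_\lambda^{-1}\circ D_\KL(\lambda:\cdot)$ is smooth near $\gamma(r)$.
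Its gradient has norm one, so its gradient lines are geodesics.
As $\dot\gamma(r)=\nabla\rho_\lambda$, the geodesic $\gamma$ continues as a gradient line, and remains minimizing slightly beyond $r$.

The cut distance $S_\lambda M\to(0,\infty]$ therefore omits a dense set of values.
It is continuous on a connected sphere, and infinite in the direction of the ray.
Hence it is identically infinite.

Now let $D$ be any compatible divergence.
Fix $r>0$ and let $0<\delta:=\rho(\lambda,\lambda')<r$.
On the connected sphere of center $\lambda$ and radius $r$, the function $\rho_{\lambda'}$ takes the values $r-\delta$ and $r+\delta$.
So some $\nu$ is at distance $r$ from both $\lambda$ and $\lambda'$, and $k_\lambda(r)=k^\nu(r)=k_{\lambda'}(r)$.
Thus $k_\lambda(r)$ is locally constant in $\lambda$, hence constant.
Differentiating $D_\KL(\lambda:\cdot)=K\circ\rho_\lambda$ gives Eq.~\ref{eq:meanscore}.
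\end{proof}

We call the score {\em isotropic} if, for each $\lambda$, the law of $\nabla\ell_X(\lambda)$ under $p_\lambda$ is invariant under the orthogonal group of $T_\lambda M$.

\begin{Lemma}\label{lem:iso}
If $I_\alpha$ is compatible for infinitely many $\alpha$, then the score is isotropic.
\end{Lemma}

\begin{proof}
For $u\in S_\lambda M$, let $\gamma_u(t):=\exp_\lambda(tu)$ and
\[
Q_{j,u}(\alpha):=\frac{\dd^j}{\dd t^j}\Big|_{t=0}C_\alpha(\gamma_u(t):\lambda)
=E_\lambda\left[\frac{\dd^j}{\dd t^j}\Big|_{t=0}e^{\alpha(\ell_X(\gamma_u(t))-\ell_X(\lambda))}\right].
\]
This is a polynomial in $\alpha$, in which the coefficient of $\alpha^j$ is $E_\lambda[\langle\nabla\ell_X(\lambda),u\rangle^j]$.
If $I_\alpha$ is compatible, then $C_\alpha(\gamma_u(t):\lambda)$ is independent of $u$ for small $t\geq0$, by Eq.~\ref{eq:two}.
So any two polynomials $Q_{j,u}$ and $Q_{j,u'}$ agree at infinitely many points, and are equal.
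The moments of $\langle\nabla\ell_X(\lambda),u\rangle$ are therefore independent of $u$.
They determine its law, since it has an exponential moment.
Hence the characteristic function of $\nabla\ell_X(\lambda)$ is radial.
\end{proof}

\subsection{Log-likelihoods as limits of distance functions}

Put $b_x:=(\ell_x(o)-\ell_x)/h$, so that
\begin{equation}\label{eq:factor}
p_\lambda(x)=p_o(x)\,e^{-hb_x(\lambda)}.
\end{equation}

\begin{Lemma}\label{lem:horo}
Suppose that the model is localizable, and that $D_\KL$ and $D_{\chi^2}$ are compatible.
Then $M$ is noncompact, and
\begin{equation}\label{eq:eikonal}
|\nabla b_x|=1\quad\text{on }M,\quad\text{for almost every }x.
\end{equation}
Moreover, for almost every $x$, the sequence of Eq.~\ref{eq:loc} satisfies $r_j:=\rho(o,\lambda_j)\to\infty$, and $\rho_{\lambda_j}-r_j\to b_x$ locally uniformly.
\end{Lemma}

\begin{proof}
Fix $x$ and $(\lambda_j)$ as in Eq.~\ref{eq:loc}.
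If a subsequence converged to some $\lambda$, Fatou's lemma would give $E_\lambda|\nabla\ell_X(\lambda)-\nabla\ell_x(\lambda)|^2=0$.
By Eq.~\ref{eq:bartlett}, this quantity is at least $n$.
So $r_j\to\infty$, the manifold $M$ is noncompact, and Lemma~\ref{lem:radial} applies.

Let $(\lambda_j')$ be any sequence with $\rho(\lambda_j',\lambda_j)$ bounded.
Then $C_2(\lambda_j':\lambda_j)$ is bounded, by Lemma~\ref{lem:radial}.
The Cauchy-Schwarz inequality gives
\[
\left(E_{\lambda_j'}|\nabla\ell_X(\nu)-\nabla\ell_x(\nu)|\right)^2\leq C_2(\lambda_j':\lambda_j)\,E_{\lambda_j}|\nabla\ell_X(\nu)-\nabla\ell_x(\nu)|^2\longrightarrow0.
\]
With Eq.~\ref{eq:meanscore}, we obtain
\begin{equation}\label{eq:limit}
K'(\rho(\lambda_j',\nu))\,\nabla\rho_{\lambda_j'}(\nu)\longrightarrow-\nabla\ell_x(\nu)\qquad\text{for every }\nu.
\end{equation}

Given $\nu$, let $\lambda_j'$ be the point of the ray from $o$ through $\lambda_j$ with $\rho(o,\lambda_j')=\rho(\nu,\lambda_j)$.
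Then $\rho(\lambda_j',\lambda_j)\leq\rho(o,\nu)$.
Apply Eq.~\ref{eq:limit} to $(\lambda_j)$ at $\nu$, and to $(\lambda_j')$ at $o$.
Taking norms gives
\begin{equation}\label{eq:norm}
|\nabla\ell_x(\nu)|=\lim_j K'(\rho(\lambda_j,\nu))=|\nabla\ell_x(o)|=:a(x).
\end{equation}
So, for almost every $x$, the score has constant norm $a(x)$ on $M$.

To identify this constant, we exchange the roles of $o$ and $\lambda_j$ in Eq.~\ref{eq:meanscore}:
\[
K'(r_j)=\big|E_o[\nabla\ell_X(\lambda_j)]\big|\leq E_o[a(X)]\leq\sqrt{E_o[a(X)^2]}=h.
\]
In the limit, $a(x)\leq h$.
Since $E_o[a(X)^2]=h^2$, we have $a=h$ almost everywhere, which is Eq.~\ref{eq:eikonal}.

When $a(x)=h$, Eqs.~\ref{eq:limit} and~\ref{eq:norm} show that $\nabla\rho_{\lambda_j}\to\nabla b_x$ pointwise.
Integrating along segments from $o$, by bounded convergence, gives $\rho_{\lambda_j}-r_j\to b_x$ pointwise.
The convergence is locally uniform because these functions are $1$-Lipschitz.
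\end{proof}

\subsection{Averaging along the geodesic flow}\label{sec:flow}

In this subsection we assume Eq.~\ref{eq:eikonal}, and that $M$ has no cut points.
Then $p_\lambda\leq e^{h\rho(o,\lambda)}p_o$.
Together with regularity, this justifies all exchanges of integrals and derivatives below.
Equation~\ref{eq:bartlett} becomes
\begin{equation}\label{eq:mean}
E_\lambda[\Delta b_X(\lambda)]=h.
\end{equation}

For $r>0$ and $v\in S_\lambda M$, let $H_r(v):=\Delta\rho_\tau(\lambda)$, where $\tau:=\exp_\lambda(-rv)$.
This is the mean curvature of the sphere of radius $r$ with outer normal $v$, and it is continuous on $SM$.
The gradient lines of $b_x$ are complete unit speed geodesics.
So, for $v=\nabla b_x(\lambda)$, the inequality $b_x-b_x(\tau)\leq\rho_\tau$ is an equality at $\lambda$.
Comparing Laplacians at that point gives
\begin{equation}\label{eq:compare}
\Delta b_x(\lambda)\leq H_r(\nabla b_x(\lambda)).
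\end{equation}

The next lemma is the key step.
Like Hopf's argument for surfaces without conjugate points~\cite{Hopf}, it uses the invariance under the geodesic flow of the Liouville measure $L$ on $SM$.
We normalize $L$ so that each fiber has mass one.

\begin{Lemma}\label{lem:flow}
If the score is isotropic, then for every smooth compactly supported function $F$ on $SM$,
\begin{equation}\label{eq:transport}
\int_M E_\lambda\Big[F(\nabla b_X(\lambda))\,\big(\Delta b_X(\lambda)-h\big)\Big]\,\dd\vol(\lambda)=0.
\end{equation}
Consequently, $\Delta\rho_\tau\geq h$ on $M\setminus\{\tau\}$ for every $\tau$.
\end{Lemma}

\begin{proof}
Let $\calG$ be the generator of the geodesic flow.
Fix $x$, and write $b=b_x$ and $p(\lambda)=p_\lambda(x)$.
We have $\nabla p=-hp\nabla b$, and the gradient lines of $b$ are geodesics.
Hence
\[
\mathrm{div}\big(F(\nabla b)\,p\,\nabla b\big)=p\,(\calG F)(\nabla b)+p\,F(\nabla b)\,(\Delta b-h).
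\]
The left-hand side has integral zero over $M$, since the vector field has compact support.
Now integrate also over $x$.
By isotropy, $\nabla b_X(\lambda)$ is uniform on $S_\lambda M$ under $p_\lambda$.
The first term on the right therefore contributes $\int_{SM}\calG F\,\dd L=0$.
This proves Eq.~\ref{eq:transport}.

For $F\geq0$, Eqs.~\ref{eq:compare} and~\ref{eq:transport} give $\int_{SM}F\,(H_r-h)\,\dd L\geq0$.
As $H_r$ is continuous, $H_r\geq h$ everywhere, for every $r$.
\end{proof}

\begin{Lemma}\label{lem:harm}
If $D_\KL=K(\rho)$ as in Lemma~\ref{lem:radial}, and $\Delta b_x=h$ on $M$ for almost every $x$, then $M$ is a harmonic manifold of noncompact type.
\end{Lemma}

\begin{proof}
We have $D_\KL(\lambda:\nu)=hE_\lambda[b_X(\nu)-b_X(\lambda)]$.
Taking the Laplacian in $\nu$ gives
\[
K''(\rho_\lambda)+K'(\rho_\lambda)\,\Delta\rho_\lambda=h^2.
\]
So $H_r$ is constant on $SM$ whenever $K'(r)\neq0$.
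These radii are dense, and by continuity $H_r$ is constant for every $r$.
Thus $M$ is harmonic.
It is simply connected and noncompact, having no cut points, and Eq.~\ref{eq:compare} gives $h_M\geq h>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (b), so that Lemmas~\ref{lem:radial}--\ref{lem:flow} apply.
For almost every $x$, the function $b_x$ is the locally uniform limit of the functions $\rho_{\lambda_j}-r_j$, whose centers tend to infinity.
Their Laplacians are at least $h$.
Hence $\Delta b_x\geq h$ in the sense of distributions, and therefore pointwise, as $b_x$ is smooth.

By Eq.~\ref{eq:mean}, for each $\lambda$ we have $\Delta b_x(\lambda)=h$ for almost every $x$.
Using a countable dense set of parameters, we conclude that $\Delta b_x=h$ on all of $M$ for almost every $x$.
By Lemma~\ref{lem:harm}, $M$ is harmonic of noncompact type.

By (H1), $\Delta\rho_{\lambda_j}\to h_M$ locally uniformly.
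So $h_M=h$, and $b_x\in\partial M$ for almost every $x$.
Define $T(x):=b_x$ outside the exceptional null set.
By (H2), $T(x)$ is a continuous function of $\nabla b_x(o)$, so $T$ is measurable.
It is sufficient by the factorization in Eq.~\ref{eq:factor}.
Under $p_\lambda$, the vector $\nabla b_X(\lambda)$ is uniform on $S_\lambda M$, so $T$ has law $\omega_\lambda$.
\end{proof}

Known results on harmonic manifolds now give explicit lists.

\begin{Corollary}
Consider a localizable regular model satisfying (b).
\begin{enumerate}
\item If $n\leq5$, it is equivalent to the real Cauchy family on $\bbR^{n-1}$, or to the complex Cauchy family on $S^3$.
\item If its Fisher-Rao manifold is homogeneous, it is equivalent to one of the families of Table~\ref{tb:families}.
This covers all transformation models with a transitive action on the parameters.
\end{enumerate}
\end{Corollary}

\begin{proof}
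Harmonic manifolds are Einstein, so they have constant curvature when $n\leq3$.
They have constant curvature when $n=5$~\cite{Nik}, and are flat or locally symmetric of rank one when $n=4$~\cite{Walker}.
A homogeneous harmonic manifold of noncompact type is a rank one symmetric space or a Damek-Ricci space~\cite{Heber}.
\end{proof}

\begin{Remark}
Localizability cannot be dropped from Theorem~\ref{thm:main}.
The normal location family on $\bbR^n$ satisfies (a) and is flat.
The model of two independent observations from one Cauchy distribution satisfies (a), but its score does not have constant norm.
Nor is it enough that $M$ be harmonic: the normal location-scale family on $\bbR$ is localizable and hyperbolic, but its KL divergence is asymmetric.
\end{Remark}

\subsection{Two-parameter models}

When $n=2$, a curvature computation replaces isotropy, and only the dissimilarities of~\cite[Theorem 5]{Nielsen} are needed.

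\begin{Lemma}\label{lem:curv}
If $n=2$ and Eq.~\ref{eq:eikonal} holds, then $M$ has Gaussian curvature $-2$.
\end{Lemma}

\begin{proof}
Since $|\nabla\ell|^2=n$, we have $\nabla_{\nabla\ell}\nabla\ell=0$.
Taking the divergence of $g=\int p\,\dd\ell\otimes\dd\ell\,\dd\mu$ gives $\int p\,(n+\Delta\ell)\nabla\ell\,\dd\mu=0$.
Taking the divergence again gives
\[
E_\lambda\left[(n+\Delta\ell)^2+\langle\nabla\ell,\nabla\Delta\ell\rangle\right]=0.
\]
By Bochner's formula, $\langle\nabla\ell,\nabla\Delta\ell\rangle=-|\nabla^2\ell|^2-\mathrm{Ric}(\nabla\ell,\nabla\ell)$.
By the definition of $g$, the expectation of $\mathrm{Ric}(\nabla\ell,\nabla\ell)$ is the scalar curvature.
Hence
\[
\mathrm{scal}(\lambda)=E_\lambda\left[(n+\Delta\ell)^2-|\nabla^2\ell|^2\right].
\]
For $n=2$, the Hessian of $\ell$ has rank at most one, so $|\nabla^2\ell|^2=(\Delta\ell)^2$.
By Eq.~\ref{eq:bartlett}, $\mathrm{scal}=4+4E_\lambda[\Delta\ell]=-4$.
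\end{proof}

\begin{Theorem}\label{thm:two}
A localizable regular model with two parameters, on any sample space, has compatible KL and chi square divergences if and only if it is equivalent to the univariate Cauchy family.
\end{Theorem}

\begin{proof}
Suppose that both divergences are compatible.
By Lemmas~\ref{lem:horo}, \ref{lem:radial} and~\ref{lem:curv}, $M$ is the hyperbolic plane of curvature $-2$.
So $\Delta\rho_{\lambda_j}=\sqrt2\coth(\sqrt2\rho_{\lambda_j})\to h$ locally uniformly, and $b_x\in\partial M$ for almost every $x$.
As before, $T(x):=b_x$ is sufficient.

Identify $M$ with the unit disk, with $o$ at the center, and $\partial M$ with the unit circle.
The functions $e^{-hb}$, for $b\in\partial M$, are then the Poisson kernels of the disk.
By Eq.~\ref{eq:factor}, the law $\sigma$ of $T$ under $p_o$ satisfies
\[
\int\frac{1-|z|^2}{|z-\xi|^2}\,\dd\sigma(\xi)=1\qquad\text{for all }|z|<1.
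\]
A finite measure on the circle is determined by its Poisson integral, so $\sigma=\omega_o$.
By Eq.~\ref{eq:factor} again, $T$ has law $\omega_\lambda$ under $p_\lambda$.
The Cayley transform carries these laws to the Cauchy distributions.
The converse is~\cite[Theorem 5]{Nielsen}.
\end{proof}

\subsection{Models with the largest number of parameters}

Harmonic geometry is also forced without localizability, when the model has as many parameters as its sample space allows.

\begin{Theorem}\label{thm:count}
Let $\calX$ be a closed connected manifold of dimension $d$ with a smooth positive measure.
Consider a regular model that is smooth on $M\times\calX$, and on which $D_\KL$ and infinitely many $I_\alpha$ are compatible.
Then $n\leq d+1$.
If $n=d+1$, then $M$ is a harmonic manifold of noncompact type, and every likelihood $\lambda\mapsto p_\lambda(x)$ is a harmonic function.
If moreover $n\in\{2,3,5\}$, the model is equivalent to the real Cauchy family.
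\end{Theorem}

\begin{proof}
The image of the smooth map $x\mapsto\nabla\ell_x(\lambda)$ is the support of the law of the score.
It is compact, connected and different from $\{0\}$, and it is rotation invariant by Lemma~\ref{lem:iso}.
So it is a shell $\{a\leq|v|\leq a'\}$ with $a'>0$.
Its Hausdorff dimension is at most $d$, whence $n-1\leq d$.

Let $n=d+1$.
Then $a=a'$, and this radius is $h$ by Eq.~\ref{eq:bartlett}.
So Eq.~\ref{eq:eikonal} holds.
As $b_x$ has no critical point, $M$ is noncompact, and Lemmas~\ref{lem:radial} and~\ref{lem:flow} apply.
We claim that $\Delta b_x=h$.

If $n=2$, Lemma~\ref{lem:curv} and Eq.~\ref{eq:compare} with $r\to\infty$ give $\Delta b_x\leq h$.
The claim follows from Eq.~\ref{eq:mean}.

If $n\geq3$, consider the map $G:x\mapsto\nabla b_x(\lambda)$.
It carries the probability measure $P:=p_\lambda\mu$ to the uniform measure $\sigma$ on $S_\lambda M$.
Let $J$ be its absolute Jacobian with respect to these two measures.
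If $J(x)>0$, every small neighborhood $W$ of $x$ is mapped diffeomorphically, and
\[
P(W)\leq\sigma(G(W))=\int_W J\,\dd P.
\]
Thus $J(x)\geq1$.
By Sard's theorem $J$ is not identically zero, so $J\geq1$ on the connected manifold $\calX$.
Hence $G$ is a covering of a simply connected sphere, and so a diffeomorphism.
We can therefore write $\Delta b_x(\lambda)-h=u(\nabla b_x(\lambda))$ with $u$ smooth on $SM$.
Equation~\ref{eq:transport} reads $\int Fu\,\dd L=0$ for all $F$, so $u=0$.

The claim gives $\Delta e^{-hb_x}=0$, and Lemma~\ref{lem:harm} shows that $M$ is harmonic of noncompact type.

If $n\in\{2,3,5\}$, then $M$ is a real hyperbolic space.
The level sets of $b_x$ are parallel hypersurfaces without focal points, all of mean curvature $h$.
By Cartan's classification~\cite{Cartan}, a parallel family of constant mean curvature hypersurfaces without focal points consists either of horospheres or of the equidistants of a hyperplane.
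In the second case, the mean curvature varies with the level.
So the level sets are horospheres, $h_M=h$ and $b_x\in\partial M$.
We conclude as in Theorem~\ref{thm:main}.
\end{proof}

The bound $n=d+1$ is attained for every $d$ by the real Cauchy family, viewed on the sphere $S^d$.
It is also attained by the complex and quaternionic families.

\section{Conclusion}\label{sec:concl}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lllcc}
Family & Sample space & Density, up to a constant & $n$ & $m$\\ \hline
real & $\bbR^d$ & $\left(\frac{s}{s^2+|x-l|^2}\right)^{d}$, \ $l\in\bbR^d$, $s>0$ & $d+1$ & $0$\\
complex & $S^{2k-1}\subset\mathbb{C}^k$ & $\left(\frac{1-|z|^2}{|1-\langle z,x\rangle|^2}\right)^{k}$, \ $|z|<1$ & $2k$ & $1$\\
quaternionic & $S^{4k-1}\subset\mathbb{H}^k$ & $\left(\frac{1-|z|^2}{|1-\langle z,x\rangle|^2}\right)^{2k+1}$, \ $|z|<1$ & $4k$ & $3$\\
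Damek-Ricci & $\bbR^k\times\bbR^m$ & $\left(\frac{s}{(s+|x|^2/4)^2+|y|^2}\right)^{k/2+m}$, \ $s>0$, and translates & $k+m+1$ & $m$\\ \hline
\end{tabular}
\caption{The Cauchy families of the homogeneous harmonic manifolds of noncompact type.
In the last row, the sample space is a group of Heisenberg type with center $\bbR^m$, acting by left translations.
The octonionic family is the case $k=8$, $m=7$.
The $\alpha$-divergences of all rows are given by Eq.~\ref{eq:hyper}.}
\label{tb:families}
\end{table}

Among localizable regular models, a single Voronoi diagram serves the Fisher-Rao distance and all $f$-divergences exactly on the Cauchy families of harmonic manifolds (Theorem~\ref{thm:main}).
Such a model is determined by its Fisher metric up to sufficiency, and the square root of its KL divergence is a metric (Theorem~\ref{thm:metric}).
With two parameters, the only one is the Cauchy family (Theorem~\ref{thm:two}).
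Table~\ref{tb:families} is a complete list for homogeneous models and for $n\leq5$.
In general, a further model exists if and only if there is a nonhomogeneous harmonic manifold of noncompact type, and none is known.

Two questions are not settled here.
We do not know whether the KL and chi square divergences alone suffice in Theorem~\ref{thm:main} when $n\geq3$.
Nor do we know whether the extremal models of Theorem~\ref{thm:count} are equivalent to $\calC(M)$ in every dimension; our proof gives $h_M\geq h$, and equivalence amounts to equality.

\end{document}
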